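# On the Optimality of Decentralized Feedback Controllers for the Networked Bivirus SIS Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work has studied SIS networks in which each population raises its healing rate for a virus as its own infected fraction grows. We ask how much such decentralized controllers lose against arbitrary ones. The networks are strongly connected, and every healing rate may be raised by any bounded amount. The criterion is a long-run average cost, linear in infection and separable and convex in effort. For one virus, or for two viruses in one population, static decentralized feedback comes arbitrarily close to the optimal cost. For two viruses in two populations, it can be worse by an arbitrarily large factor, as can every controller under which the state converges. A common clock removes the gap: on every bivirus network, a time-periodic decentralized feedback comes arbitrarily close to the optimal cost from all positive initial states. Computing this cost is NP-hard.

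## I. Introduction

The spread of two mutually exclusive viruses is commonly described by the bivirus susceptible-infected-susceptible (SIS) model [3]–[5]. For a single population, with inputs $u^k\ge0$ that speed up healing, the infected fractions obey

$$\dot x^k=\big[(1-x^1-x^2)b^k-\delta^k-u^k\big]x^k,\qquad k=1,2. \tag{1}$$

Gracy, Ye and Anderson [1] studied the feedback $u^k=h^k(x^k)$, with $h^k$ nondecreasing, and its decentralized version on networks. Such feedback was known to reduce, but not eliminate, a single endemic virus [2], [3]. They showed that in (1), a linear feedback on the stronger virus lowers total infection only up to a transcritical bifurcation. Beyond it, the weaker virus fills the space vacated. They also showed that on a network this class cannot stabilize an unstable boundary equilibrium.

These results compare decentralized feedback with no control. They leave open whether its limitations belong to the epidemic or to the controller. Could a planner who observes every population, and varies treatment freely over time, do better? We answer this for strongly connected networks, bounded inputs with no prescribed ceiling, and the long-run average costs of Assumption 2.

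1. **Periodic decentralized feedback is optimal on every bivirus network** (Theorem 1). The cost of any input, from any positive initial state, is matched to within $\varepsilon$ by one such feedback from *all* positive initial states. No communication is needed, although the uncontrolled network may be bistable [5].
2. **For one virus, static decentralized feedback is optimal on every network**, again to within $\varepsilon$ (Theorem 2). The same holds for two viruses in one population (Proposition 1).
3. **Before the bifurcation, a sufficiently harmful competitor changes nothing** (Theorem 3). Suppose the best constant treatment of virus 1 leaves a stable endemic boundary equilibrium. Given a ceiling on that treatment, a static feedback is exactly optimal if virus 2 is costly enough.
4. **In general, static feedback loses an unbounded factor**, already for two viruses sharing a two-node network (Theorem 4). The optimal bivirus cost is also NP-hard to compute (Theorem 5).

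The closest work on the same cost is that of Mai, La and Battou [7], who optimize over constant investments for one virus. Constant allocations for eradication are studied in [6]. Dynamic single-virus policies appear in [8]–[10], and [10] uses submodularity for a stochastic model. Predominantly constant optimal policies are reported in [11] for a different epidemic control problem. Whether steady or periodic operation is optimal is a classical question [12], [13]. We know of no earlier answer for general SIS networks.

Our proof of Theorem 2 uses lattice programming [14], [15] and directional concavity [16]. The controller in Theorem 4 preserves a treatable strain in order to restrain a resistant one, an idea familiar from adaptive cancer therapy [17].

*Outline of paper:* Section II gives the model and a tracking lemma. Section III treats one population, Section IV treats networks, and Section V concludes.

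*Notation:* Let $[n]=\{1,\dots,n\}$. Vector inequalities are entrywise, and $x\gg y$ means strict inequality in every entry. The norm $\|\cdot\|$ is the maximum norm, and $x^+,x^-\ge0$ are the positive and negative parts. The spectral abscissa of $A$ is $s(A)$. We write $\langle f\rangle=\limsup_{T\to\infty}T^{-1}\int_0^Tf\,dt$. Throughout, $\chi$ is a fixed smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

## II. Model

For $m\in\{1,2\}$ viruses and $n$ populations, consider

$$\dot x_i^k=S_i\,(B^kx^k)_i-(\delta_i^k+u_i^k)x_i^k,\qquad S_i=1-\sum_{l=1}^m x_i^l, \tag{2}$$

and put $D^k=\operatorname{diag}(\delta_i^k)$. An *input* is any bounded measurable function $u(t)\ge0$. The set $\mathcal D_+$ of states with all $x_i^k>0$ and all $S_i\ge0$ is positively invariant.

**Assumption 1.** All $\delta_i^k$ are positive. Each $B^k$ is nonnegative, nonzero and irreducible.

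**Assumption 2.** The running cost is $\ell(x,u)=\sum_k\ell^k(x^k,u^k)$, where

$$\ell^k(x^k,u^k)=\sum_{i}\big[c_i^kx_i^k+\phi_i^k(u_i^k)\big].$$

Here $c_i^k\ge0$, and $\phi_i^k:[0,\infty)\to[0,\infty)$ is convex and nondecreasing with $\phi_i^k(0)=0$.

Both assumptions hold throughout. Each $\phi_i^k$ is then Lipschitz on bounded sets. Let $b_{\min}>0$ and $b_{\max}$ be the smallest and largest row sums of the matrices $B^k$.

A *periodic controller* has the form $u_i^k=h_i^k(t,x_i^k)$. The functions $h_i^k$ are bounded, and are measurable and periodic in $t$ with a common period. In the second argument they are smooth, uniformly Lipschitz and nondecreasing, with $h_i^k(t,0)=0$. A *static controller* is one that does not depend on $t$. The static controllers are exactly the class of [1].

Define

$$J^*=\inf_{x(0)\in\mathcal D_+}\ \inf_u\ \langle\ell\rangle,\qquad J_{\rm per}=\inf_{h\text{ periodic}}\ \sup_{x(0)\in\mathcal D_+}\langle\ell\rangle,$$

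and define $J_{\rm stat}$ like $J_{\rm per}$, using static controllers. Then $J^*\le J_{\rm per}\le J_{\rm stat}$. The benchmark $J^*$ covers centralized controllers with memory, and even lets them choose the initial state.

We often differentiate a maximum or minimum of finitely many Lipschitz functions. Almost everywhere, its derivative is that of an active function. We combine this with the following fact for positive vectors $x,\xi$ and nonnegative $B$:

$$\frac{(Bx)_i}{x_i}\le\frac{(B\xi)_i}{\xi_i}\quad\text{if $i$ maximizes }\frac{x_i}{\xi_i}. \tag{3}$$

The reverse inequality holds if $i$ is a minimizer.

**Lemma 1.** Every trajectory in $\mathcal D_+$ satisfies $x_i^k(t)\ge\kappa\|x^k(t)\|$ for all $i,k,t$. The constant $\kappa>0$ depends only on the system, the initial state and a bound on the input.

*Proof:* Let $M$ bound $b_{\max}$ and all $\delta_i^k+u_i^k$. Since $\dot S_i\ge(\min_k\delta_i^k)(1-S_i)-2MS_i$, we have $S_i\ge S_0>0$ for $t\ge1$. For $t\ge2$, comparison gives

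$$x^k(t)\ge e^{-M}e^{S_0B^k}x^k(t-1),\qquad\|x^k(t)\|\le e^M\|x^k(t-1)\|.$$

The matrix $e^{S_0B^k}$ has positive entries, which proves the claim for $t\ge2$. For $t\le2$, use $x_i^k(t)\ge e^{-2M}x_i^k(0)$. □

For virus 1 alone under a constant input $v$, all positive solutions converge to an equilibrium $\bar x(v)$. It is zero if $s(B^1-D^1-\operatorname{diag}v)\le0$, and strictly positive otherwise [18].

**Lemma 2.** Let $\mathbf 0\ll y\le\mathbf 1$ and $v\ge\mathbf 0$ satisfy

$$(1-y_i)(B^1y)_i\le(\delta_i^1+v_i)y_i,\qquad i\in[n]. \tag{4}$$

If $u_i^1\ge v_i$ whenever $x_i^1\ge y_i$, then $\limsup_{t\to\infty}x^1(t)\le y$. In particular, $\bar x(v)\le y$.

*Proof:* Suppose $\mu=\max_ix_i^1/y_i>1$. At a maximizing index, (3) and (4) give $\frac d{dt}\log\mu\le-(\mu-1)(B^1y)_i$. □

An input can only push infection down, so tracking a target from below requires an argument. The idea is that when both viruses are held under their targets, any shortfall leaves extra susceptibles, and these make up the shortfall.

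A *schedule* is a periodic pair $(\xi(t),v(t))$ with $0<\xi_i^k\le1$, $\log\xi_i^k$ Lipschitz, and $v$ an input. Put $q_i^k=(B^k\xi^k)_i/\xi_i^k$ and $\Sigma_i=1-\sum_l\xi_i^l$. The *defect*

$$e_i^k=\tfrac d{dt}\log\xi_i^k-\Sigma_iq_i^k+\delta_i^k+v_i^k$$

vanishes when $(\xi,v)$ solves (2). For $N\ge1$ and $0<\eta<1$, an *$(N,\eta)$-schedule* is one for which:

- (a) $\|\xi^k\|\le N\xi_i^k$, $v_i^k\le N$ and $e_i^k\ge-N$ for all $i,k$ and almost all $t$;
- (b) $\langle\|e^-\|\rangle\le\eta$;
- (c) for each $k$, either $\langle\|e^k\|\rangle\le\eta$ or $\langle\|\xi^k\|\rangle\le\eta$.

**Lemma 3.** For every $(N,\eta)$-schedule there is a periodic controller such that, from every state in $\mathcal D_+$,

$$\langle\ell(x,u)\rangle\le\langle\ell(\xi,v)\rangle+C_N\eta.$$

The constant $C_N$ depends only on $N$, the system and the cost. If the schedule is constant, the controller is static.

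*Proof:* By (a), $q_i^k\le Q:=Nb_{\max}$ and $(B^k\xi^k)_i\ge b_{\min}\|\xi^k\|/N$. Set $\rho_i^k=x_i^k/\xi_i^k$ and $G=2Q+N+1$, and use

$$u_i^k=v_i^k(t)\,\chi(\rho_i^k)+G\,\chi\big((\rho_i^k-1)/\eta\big).$$

Then

$$\tfrac d{dt}\log\rho_i^k=S_i\frac{(B^kx^k)_i}{x_i^k}-\Sigma_iq_i^k-(u_i^k-v_i^k)-e_i^k. \tag{5}$$

*Upper bound on the state.* If $\max_i\rho_i^k\ge1+\eta$, then by (3) the right side of (5) at a maximizing index is at most $2Q-G+N=-1$. So after a finite time all $\rho_i^k\le1+\eta$. We work from that time on.

*Shortfall.* Fix $k$. Let $\lambda=\min_i\rho_i^k$ and $\Delta^k=\|(\xi^k-x^k)^+\|$, so that $\Delta^k\le(1-\lambda)^+\|\xi^k\|$. When $\lambda<1$, a minimizing index has $u_i^k\le v_i^k$ and $S_i-\Sigma_i\ge(1-\lambda)\xi_i^k-\eta$. Hence

$$\tfrac d{dt}\log\lambda\ge\frac{b_{\min}}N\Delta^k-Q\eta-\|e^k\|.$$

Integrate the derivative of $\min(\log\lambda,0)$, which is a nonpositive function. Under the first alternative in (c), this gives $\langle\Delta^k\rangle\le N(Q+1)\eta/b_{\min}$. Under the second, $\langle\Delta^k\rangle\le\eta$ directly.

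*Extra effort.* If $\rho_i^k\le1$, then $u_i^k\le v_i^k$. If $\rho_i^k>1$, then $u_i^k\ge v_i^k$ and $(B^kx^k)_i/x_i^k\le(1+\eta)q_i^k$. In the latter case (5) gives

$$\tfrac d{dt}\log\rho_i^k\le Q\Big(\eta+\sum_l\Delta^l\Big)+\|e^-\|-(u_i^k-v_i^k)^+.$$

Integrating the derivative of $\max(\log\rho_i^k,0)$ yields $\langle(u_i^k-v_i^k)^+\rangle=O(\eta)$, with a constant of the permitted kind.

Finally, $x_i^k\le\xi_i^k+\eta$, and $\phi_i^k$ is nondecreasing and Lipschitz on $[0,N+G]$. The cost bound follows. □

Let $y$ be an equilibrium for a constant input $v$. Each $y^k$ is zero or strictly positive, and $\sum_ky^k\ll\mathbf 1$ [1, Lemma 2]. Call $(y,v)$ *uninvadable* if, for every absent virus $k$, the matrix

$$A^k=\operatorname{diag}\Big(\mathbf 1-\sum_ly^l\Big)B^k-D^k-\operatorname{diag}v^k$$

satisfies $s(A^k)\le0$.

**Corollary 1.** If $(y,v)$ is uninvadable, then $J_{\rm stat}\le\ell(y,v)$.

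*Proof:* For a present virus take $\xi^k=y^k$. For an absent one take $\xi^k=\zeta w^k$, where $w^k$ is the positive unit Perron vector of $A^k$. All defects are nonnegative, and those of present viruses are $O(\zeta)$. Apply Lemma 3 with $N$ fixed and let $\zeta\to0$. □

## III. The Single Population Case

In one population, the limit on treatment observed in [1] cannot be overcome by changing the controller.

**Proposition 1.** If $n=1$ and $m=2$, then $J_{\rm stat}=J^*$.

*Proof:* Order the viruses so that $\delta^1/b^1\le\delta^2/b^2$, and fix a trajectory and its input. If some virus does not tend to zero, let $k$ be the largest such index, and choose $T_j\to\infty$ with $x^k(T_j)$ bounded away from zero. Otherwise choose any $T_j\to\infty$. Along a subsequence, the averages of $(x,u)$ over $[0,T_j]$ converge to some $(y,\hat u)$. By Jensen's inequality, $\ell(y,\hat u)\le\langle\ell\rangle$.

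Put $\hat S=1-y^1-y^2$. Averaging $\frac d{dt}\log x^l$ in (1) gives $b^l\hat S-\delta^l\le\hat u^l$, with equality for $l=k$. By the ordering, $b^l\hat S\ge\delta^l$ whenever $y^l>0$.

Set $v^l=(b^l\hat S-\delta^l)^+\le\hat u^l$. Then $(y,v)$ is an uninvadable equilibrium of cost at most $\langle\ell\rangle$, and Corollary 1 applies. □

This proof works because the growth rates in (1) are affine in the state. On a network they involve the ratios $x_j^k/x_i^k$, and time averages no longer give an equilibrium.

## IV. Optimality Analysis for the General Case

### A. Periodic controllers

**Theorem 1.** Consider (2) with $m\le2$ under Assumptions 1 and 2. Then $J_{\rm per}=J^*$.

*Proof:* Fix a trajectory $x$ in $\mathcal D_+$ with input $u$ and cost $J=\langle\ell\rangle$. We close a long segment of it into a schedule. The difficulty is that a virus on which the segment relies may be exponentially rare when the segment ends.

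Let $w$ be the positive unit Perron vector of $B^1-D^1$, with eigenvalue $r$. By Lemma 1, some $N_0$ bounds all ratios $x_j^k(t)/x_i^k(t)$ and $w_j/w_i$. Put $Q_0=N_0b_{\max}$.

A *bridge* from $\xi'$ to $\xi''$ is a segment of duration one on which $v=0$ and $\log\xi$ is interpolated linearly. If both endpoints obey the ratio bound $N_0$, so does the bridge, and on it

$$\big|e_i^k-\log(\xi_i''^k/\xi_i'^k)\big|\le Q_0+\delta_i^k. \tag{6}$$

Let $\mathcal K$ be the set of viruses that do not tend to zero. Take a small $\zeta>0$ with $\zeta<\limsup_t\|x^k(t)\|$ for all $k\in\mathcal K$. For arbitrarily large $T$, we construct a segment starting at $x(0)$ and ending with $\|\xi^k\|\ge\zeta$ for all $k\in\mathcal K$.

*Case 1: there are arbitrarily large $T$ with $\|x^k(T)\|\ge\zeta$ for all $k\in\mathcal K$.* Use $(x,u)$ on $[0,T]$.

*Case 2: there are not.* Then $\mathcal K=\{1,2\}$. Also $r>0$, since otherwise virus 1 would die out by comparison with the uncontrolled single-virus system.

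The two closed sets $\{t:\|x^k(t)\|\ge\zeta\}$ are unbounded and eventually disjoint. So there are arbitrarily late intervals $[t_0,T]$ on which both norms are at most $\zeta$, with $\|x^1(t_0)\|=\|x^2(T)\|=\zeta$. By the intermediate value theorem, some $t_1\in[t_0,T]$ satisfies $\|x^1(t_1)\|=\zeta e^{-r(T-t_1)}$.

Use $(x,u)$ on $[0,t_1]$, insert a bridge, and continue with the piece

$$\xi^1(t)=\zeta e^{-r(T-t)}w,\quad v^1=0,\qquad \xi^2=x^2,\quad v^2=u^2,\qquad t_1\le t\le T.$$

On this piece, $e_i^1=(\xi_i^1+\xi_i^2)q_i^1$ and $e_i^2=(\xi_i^1-x_i^1)q_i^2$. Hence $\|e\|\le2Q_0\zeta$. The running cost exceeds the original one by at most $\zeta\sum_ic_i^1$. Each virus has the same norm at the two ends of the inserted bridge, so the logarithm in (6) is at most $\log N_0$ in absolute value.

*Closing the segment.* In both cases, append a bridge back to $x(0)$ and repeat periodically. On this last bridge, the logarithm in (6) is at least $\log\min_{i,k}x_i^k(0)$. For $k\in\mathcal K$ it is at most $\log(N_0/\zeta)$. Thus (a) holds with an $N$ independent of $\zeta$ and $T$.

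Now let $T\to\infty$. The bridges occupy a vanishing fraction of the period, and $\langle\|\xi^k\|\rangle\to0$ for $k\notin\mathcal K$. For large $T$, conditions (b) and (c) therefore hold with $\eta=(2Q_0+1)\zeta$, and $\langle\ell(\xi,v)\rangle\le J+O(\zeta)$. Lemma 3 gives $J_{\rm per}\le J+O(\zeta)$. Let $\zeta\to0$. □

### B. When static controllers suffice

The best steady cost for virus 1 alone is

$$J_1=\inf_{v\ge0}\ell^1(\bar x(v),v).$$

This minimization is nonconvex in general [7]. The key step is to show that time variation nevertheless cannot improve on it.

**Lemma 4.** Let $m=1$, and let $\xi$ solve (2) from $\xi(0)=\mathbf 1$ under any input $u$. Then $\int_0^T\ell(\xi,u)\,dt\ge TJ_1$ for every $T>0$.

*Proof:* Drop superscripts and let $A=T^{-1}\int_0^T\ell(\xi,u)\,dt$. Let $u$ take values in $\mathcal U=[0,\bar u]^n$, and let $M$ bound $b_{\max}$ and all $\delta_i+\bar u$. For a large integer $H$, put $\theta=T/H$ and $\tau=\theta e^{-M\theta}$. Define

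$$\Phi_i(x)=1-(1-x_i)e^{-\tau(Bx)_i},\qquad E(v)=\operatorname{diag}\big(e^{-\theta(\delta_i+v_i)}\big).$$

The map $\Phi$ is nondecreasing from $[0,1]^n$ to itself. Consider the auxiliary system

$$z_{j+1}=\Phi(E(v_j)z_j),\qquad z_0=\mathbf 1,\quad v_j\in\mathcal U,$$

where $j$ indexes time. For $0<\gamma<1$, its discounted value function $V$ is the fixed point of the contraction

$$(\mathcal TW)(z)=\min_{v\in\mathcal U}\big\{\ell(z,v)+\gamma W(\Phi(E(v)z))\big\}$$

on the continuous functions on $[0,1]^n$.

*Step 1: the auxiliary system costs no more.* Let $v_j$ be the mean of $u$ over $[j\theta,(j+1)\theta]$. On this interval $\xi(t)\ge e^{-M\theta}\xi(j\theta)$. The function $g(t)=\xi_i(t)\exp\int_{j\theta}^t(\delta_i+u_i)$ satisfies $\dot g\ge(1-g)(B\xi)_i$. Integrating gives

$$\xi((j+1)\theta)\ge E(v_j)\Phi(\xi(j\theta)).$$

By induction, $z_j\le\Phi(\xi(j\theta))$. Hence $z_j\le\xi(t)+2M\theta\mathbf 1$ throughout the $j$th interval. Jensen's inequality then gives $\sum_{j<H}\ell(z_j,v_j)\le H(A+O(\theta))$.

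Since $V$ is nondecreasing, $V(\mathbf 1)\le\sum_{j<H}\ell(z_j,v_j)+\gamma^HV(\mathbf 1)$. Fixing $\gamma$ sufficiently close to $1$, we obtain

$$(1-\gamma)V(\mathbf 1)\le A+O(\theta). \tag{7}$$

*Step 2: $V$ has diminishing returns.* Let $\mathcal C$ be the set of continuous nondecreasing functions $W$ on $[0,1]^n$ such that

$$W(y+p)-W(y)\le W(x+p)-W(x)\qquad(x\le y,\ p\ge\mathbf 0,\ y+p\le\mathbf 1). \tag{8}$$

Changing one coordinate at a time shows that (8) is equivalent to submodularity together with concavity in each coordinate separately. Each $\Phi_i$ lies in $\mathcal C$, because its first partial derivatives are nonnegative and its second partial derivatives are nonpositive.

Let $W\in\mathcal C$. For $x,y,p$ as in (8), put $d=\Phi(y+p)-\Phi(y)$. Then $\mathbf 0\le d\le\Phi(x+p)-\Phi(x)$, so

$$W(\Phi(y)+d)-W(\Phi(y))\le W(\Phi(x)+d)-W(\Phi(x))\le W(\Phi(x+p))-W(\Phi(x)).$$

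Thus $W\circ\Phi\in\mathcal C$. It follows that $\mathcal TW$ is a minimum of nondecreasing, separately concave functions, and so has these two properties.

For submodularity, take $z\gg\mathbf 0$ and use $w=E(v)z$ as the decision variable. The feasible pairs $(z,w)$ form a sublattice, since the constraints only bound each ratio $w_i/z_i$ above and below. The objective is

$$F(z,w)=c^\top z+\sum_i\phi_i\Big(\frac{\log z_i-\log w_i}\theta-\delta_i\Big)+\gamma W(\Phi(w)).$$

A convex function of a difference is submodular, so $F$ is submodular:

$$F(z\wedge z',w\wedge w')+F(z\vee z',w\vee w')\le F(z,w)+F(z',w'). \tag{9}$$

Taking $w,w'$ to be minimizers shows that $\mathcal TW$ is submodular on $(0,1]^n$, and by continuity on $[0,1]^n$. Hence $\mathcal T$ preserves the closed set $\mathcal C$, and $V\in\mathcal C$.

*Step 3: an optimal trajectory decreases.* Take $W=V$. By (9), the minimizers of $F(z,\cdot)$ form a compact lattice, with a greatest element $Y(z)$. If $z\le z'$, then (9) shows that $Y(z)\vee Y(z')$ is a minimizer at $z'$. So $Y(z)\le Y(z')$.

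Now let $z_j$ denote the optimal trajectory $z_{j+1}=\Phi(Y(z_j))$ from $\mathbf 1$, with inputs $v_j$. It is strictly positive. Since $z_1\le z_0$, it is nonincreasing.

As $V(\mathbf 1)=\sum_j\gamma^j\ell(z_j,v_j)$, some pair $(z,v)=(z_j,v_j)$ satisfies $\ell(z,v)\le(1-\gamma)V(\mathbf 1)$. Put $w=E(v)z\le z$. The inequality $z_{j+1}\le z_j$ reads

$$(1-w_i)\big(1-e^{-\tau(Bw)_i}\big)\le\big(e^{\theta(\delta_i+v_i)}-1\big)w_i.$$

Using $1-e^{-t}\ge te^{-t}$ and $e^t-1\le te^t$, we get

$$(1-w_i)(Bw)_i\le e^{3M\theta}(\delta_i+v_i)w_i.$$

So $w$ satisfies (4) for the input $v'=v+M(e^{3M\theta}-1)\mathbf 1$. By Lemma 2 and (7),

$$J_1\le\ell(w,v')\le\ell(z,v)+O(\theta)\le A+O(\theta).$$

Let $H\to\infty$. □

**Theorem 2.** Consider (2) under Assumptions 1 and 2.

i) For every $\bar u$ there is a constant $C$, depending only on $\bar u,B^1,D^1,c^1$, with the following property. If $x(0)\in\mathcal D_+$ and $\|u^1(t)\|\le\bar u$, then for all $T$,

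$$\int_0^T\ell^1(x^1,u^1)\,dt\ \ge\ TJ_1-C\log\frac1{\min_ix_i^1(0)}-C\int_0^T\|x^2\|\,dt. \tag{10}$$

The last term is absent if $m=1$.

ii) If $m=1$, then $J_{\rm stat}=J^*=J_1$.

*Proof:* (Part i) Let $\xi$ be the single-virus solution from $\mathbf 1$ under $u^1$, and let $\kappa$ be its constant in Lemma 1. Put $\lambda=\min_ix_i^1/\xi_i$. When $\lambda<1$, (3) gives, at a minimizing index,

$$\tfrac d{dt}\log\lambda\ge(\xi_i-x_i^1-x_i^2)\frac{(B^1\xi)_i}{\xi_i}\ge b_{\min}\kappa\|(\xi-x^1)^+\|-\frac{b_{\max}}\kappa\|x^2\|.$$

Only the row sums of $B^1$ are needed here. Integrating the derivative of $\min(\log\lambda,0)$ gives

$$b_{\min}\kappa\int_0^T\|(\xi-x^1)^+\|\,dt\le\log\frac1{\lambda(0)}+\frac{b_{\max}}\kappa\int_0^T\|x^2\|\,dt.$$

Together with Lemma 4, this proves (10).

(Part ii) Part i) gives $J^*\ge J_1$. Every pair $(\bar x(v),v)$ is uninvadable, so Corollary 1 gives $J_{\rm stat}\le J_1$. □

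By (10), any long-run saving on virus 1 requires the presence of virus 2. This leads to an exact optimality result on the stable side of the bifurcation.

**Theorem 3.** Let $m=2$, under Assumptions 1 and 2. Suppose $J_1$ is attained at $v$, with $y=\bar x(v)\gg\mathbf 0$ and

$$s\big(\operatorname{diag}(\mathbf 1-y)B^2-D^2\big)<0. \tag{11}$$

Let $\bar u\ge\|v\|$, and suppose every $c_i^2$ is at least the constant $C$ in (10). Then every input with $\|u^1\|\le\bar u$ has cost at least $J_1$. One static controller obeying this bound has cost exactly $J_1$ from every state in $\mathcal D_+$.

*Proof:* The lower bound follows from (10). For attainment, use

$$u_i^1=v_i\chi(x_i^1/y_i),\qquad u_i^2=(b_{\max}/\zeta)\chi(x_i^2/\zeta).$$

Eventually $\|x^2\|\le\zeta$, and Lemma 2 gives $\limsup x^1\le y$. For $\lambda=\min_ix_i^1/y_i$, (3) then gives

$$\tfrac d{dt}\log\lambda\ge\big((1-\lambda)y_i-\zeta\big)(B^1y)_i/y_i.$$

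Hence $\liminf\lambda\ge1-\zeta/\min_iy_i$. For small $\zeta$, (11) implies that eventually $\dot x^2\le Ax^2$ with $A$ Metzler and Hurwitz. So $x^2$ and $u^2$ tend to zero, and $\langle\ell\rangle\le\ell^1(y,v)=J_1$. □

### C. Two populations for which static controllers fail

Let $m=n=2$ and $0<a\le1/80$. The viruses share a contact matrix and their healing rates:

$$D^1=D^2=I,\qquad B=\begin{bmatrix}1&a^4\\a^{-2}&0\end{bmatrix},\qquad B^1=2B,\qquad B^2=bB,\quad b=\frac1{1-2a}.$$

All infections count equally, but virus 2 is expensive to treat:

$$\ell=\sum_{i,k}x_i^k+2a\,(u_1^1+u_2^1)+\frac2a\,(u_1^2+u_2^2).$$

Holding back virus 2 cheaply requires an average prevalence of order $a$ in population 1. A constant prevalence of that size infects almost all of population 2. Short outbreaks supply the same average while leaving population 2 nearly healthy most of the time.

**Theorem 4.** For this system, the following hold from every state in $\mathcal D_+$.

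i) Every static controller has cost at least $1-2a$. So does every input under which the state converges.

ii) One periodic controller has cost at most $108a$ and eliminates virus 2.

In particular, $J_{\rm stat}\ge\frac{1-2a}{108a}J^*$, and the factor is unbounded as $a\to0$.

*Proof:* Write $p=x_1^1$, $q=x_1^2$ and $z_i=1-S_i$.

(Part i) We first show that

$$\big|\{t\le T:z_1<a/2\}\big|\le\frac2a\int_0^Tu_1^2\,dt+O(1). \tag{12}$$

It suffices to find a positive function $g\le z_1$ that eventually satisfies $\dot g/g\ge a/2-u_1^2$ whenever $g<a/2$. Integrating the derivative of $\min(\log(2g/a),0)$ then gives (12).

Suppose $h_1^1(a)\le1-3a/2$. Whenever $z_1<a/2$, we have $\dot p/p\ge a/2$ and $\dot q/q\ge a/2-u_1^2$. So $g=z_1$ works.

Suppose $h_1^1(a)>1-3a/2$. Whenever $p\ge a$,

$$\dot p/p\le2(1-a)(1+a^3)-2+3a/2\le-a/2+2a^3<0.$$

So eventually $p\le a$. From then on, $q<a/2$ implies

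$$\dot q/q\ge b(1-3a/2)-1-u_1^2\ge a/2-u_1^2,$$

and $g=q$ works.

Now suppose the state converges under an arbitrary input. If $\lim z_1>a/2$, then (12) is immediate. Otherwise eventually $p\le a$, and $g=q$ works again. This proves (12).

In population 2, $\dot z_2\ge a^{-2}S_2z_1-1-u_2^1-u_2^2$. Also $S_2\le(2/a)S_2z_1$ whenever $z_1\ge a/2$. Combining these with (12) gives

$$\int_0^TS_2\,dt\le\frac2a\int_0^Tu_1^2\,dt+2a\int_0^T(1+u_2^1+u_2^2)\,dt+O(1).$$

Since $z_2=1-S_2$, it follows that $\int_0^T\ell\,dt\ge(1-2a)T-O(1)$.

(Part ii) Put $\zeta=a^3$, $L=8\log(1/\zeta)$ and $P=L/(40a)$. Each period of length $P$ starts with a *pause* of length $L$, during which $u_1^1=0$. For the rest of the period, $u_1^1=2\chi(2p/\zeta-1)$. The other inputs are zero.

Since $\dot z_1\le2(1-z_1)(z_1+a^4)-z_1$, eventually $S_1\ge1/4$. The ratio $R=x_2^2/q$ then satisfies $\dot R\le b(a^{-2}-R/4)$. So eventually $a^4R\le5a^2\le a$. As $b(1+a)\le1+4a$, we obtain

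$$\dot q/q\le4a-p-q. \tag{13}$$

Thus eventually $q\le5a$. From then on, $\dot p/p\ge1/4$ whenever $p\le1/4$ and $u_1^1=0$.

The input vanishes for $p\le\zeta/2$, so eventually $p\ge\zeta/2$. Since $e^{L/8}=1/\zeta$, we have $p\ge1/4$ throughout the second half of every late pause. By (13), $\log q$ changes by at most $4aP-L/8=-L/40$ over each late period. Hence $q\to0$ and $x_2^2=Rq\to0$.

Outside a pause, $p\ge\zeta$ implies $\dot p\le-p+2a^4\le-p/2$. So $p\le\zeta$ except during the first $5L/4=50aP$ time units of each period. On the remaining part, $\dot x_2^1\le2a-x_2^1$, so the integral of $x_2^1$ over that part is at most $2aP+1$.

Since $1/P\le a$, we get $\langle p\rangle\le51a$ and $\langle x_2^1\rangle\le53a$. Effort costs at most $4a$, and the total is at most $108a$. □

Virus 2 dies out in part ii), so both bounds survive any increase of the weights $c_i^2$. A harmful competitor alone therefore does not make static feedback optimal.

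### D. Computing the optimal cost

**Theorem 5.** For $m=2$, it is NP-hard to compute $J^*$, or $J_{\rm stat}$, to within an additive error of $1/5$. This holds with linear costs, $D^1=D^2=I$, and symmetric matrices $B^k$ whose entries are integers bounded by a polynomial in $n$.

*Proof:* Take a connected graph on $n\ge2$ vertices, with adjacency matrix $A$, edge set $\mathcal E$ and minimum vertex cover size $\nu$. Computing $\nu$ is NP-hard [19]. Put $K=2n^2$, $L=8K^2n^3$ and

$$B^1=LI+A,\qquad B^2=KA,\qquad\ell=\sum_i(x_i^1+x_i^2+u_i^2).$$

It suffices to show that $\nu-1/4\le J^*\le J_{\rm stat}\le\nu+1/4$.

For the lower bound, fix a state and choose $\vartheta$ uniformly in $[0,1]$. Form a vertex cover from $\{i:S_i\le\vartheta\}$ by adding one endpoint of each uncovered edge. Taking expectations gives

$$\nu\le\sum_i(1-S_i)+\sum_{ij\in\mathcal E}\min(S_i,S_j). \tag{14}$$

For each edge, the arithmetic-geometric mean inequality gives

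$$\tfrac d{dt}\log(x_i^2x_j^2)\ge2K\min(S_i,S_j)-2-u_i^2-u_j^2.$$

So the integral over $[0,T]$ of the last sum in (14) is at most

$$\frac{|\mathcal E|T}K+\frac n{2K}\int_0^T\sum_iu_i^2\,dt+O(1).$$

Since $|\mathcal E|/K\le1/4$ and $n/(2K)\le1$, we get $\langle\ell\rangle\ge\nu-1/4$.

For the upper bound, fix a minimum cover. At each vertex $j$ outside it, use $u_j^1=16n(L+n)\chi(16nx_j^1)$. Set all other inputs to zero. Then eventually $x_j^1\le1/(16n)$ outside the cover.

At a cover vertex, $\frac d{dt}\log x_i^1\ge LS_i-1$. Hence $\langle S_i\rangle\le1/L$, and so $\langle x_i^2\rangle\le Kn/L$. A vertex $j$ outside the cover has all its neighbors in the cover, so $\langle x_j^2\rangle\le K^2n^2/L$. Each cover vertex costs at most $1$, and the total is at most $\nu+1/16+1/8$. □

## V. Conclusion

Under Assumptions 1 and 2, decentralization costs nothing in the long run, provided the populations share a clock. The static class of [1] already reaches the optimal cost, to any accuracy, for one virus or one population. With two viruses on a network, steady operation can be arbitrarily inefficient, and periodic decentralized feedback closes the gap.

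Designing the controllers requires knowledge of the model, and Theorem 1 may need large gains and long periods. Its closing argument uses the restriction to two viruses. We have not settled whether it extends to three or more viruses, or to prescribed ceilings on the inputs.
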